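# ALMOST SURE CONTINUITY OF POSITIVE HULLS UNDER INDEPENDENT RANK-ONE PERTURBATIONS, WITH APPLICATION TO SEMI-INFINITE AND STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an arbitrary subset $W(\xi)$ of $\mathbb R^m$ depend affinely on $d$ parameters, each of which moves the points along one fixed direction. We give a formula for the outer limit of $\operatorname{pos}W(\xi)$ and show that $\operatorname{pos}W$ is almost surely continuous when the parameters are independent and nonatomic. The main step is an inequality for convex systems in which each of $d$ independent parameters multiplies a single affine function of the unknowns. If the parameters have densities bounded by $\phi$, the probability that solvability can be altered by changing each of them by at most $\delta$ is at most $5d\phi\delta$. No constraint qualification is needed, the bound does not depend on the convex set or its dimension, and $5$ cannot be replaced by a number below $4$. We apply these results to semi-infinite and stochastic programs with such coefficients.

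**Key words.** positive hull, set limits, distance to ill-posedness, structured perturbations, random recourse

**AMS subject classifications.** 49J53, 52A22, 90C15, 90C31, 90C34

## 1. Introduction.

Let $\Theta$ be a nonempty set, let $w:\Theta\to\mathbb R^m$ and $b:\Theta\to\mathbb R^d$ be arbitrary functions, and fix $u_1,\dots,u_d\in\mathbb R^m$. We study the positive hulls of the sets

$$
W(\xi)=\Big\{w(\theta)+\sum_{k=1}^d\xi_k\,b_k(\theta)\,u_k\ \Big|\ \theta\in\Theta\Big\},\qquad \xi\in\mathbb R^d. \tag{1.1}
$$

Each parameter contributes a term of rank one. The basic example is the image of an arbitrary set under a matrix in which $d$ entries vary and the others are exact. Set limits are those of Painlevé–Kuratowski [15, Chapter 4]. We call $\operatorname{pos}W$ *continuous* at $\bar\xi$ if $\operatorname{pos}W(\xi)\to\operatorname{cl}\operatorname{pos}W(\bar\xi)$ as $\xi\to\bar\xi$. The inner limit always contains that closure, so only outer semicontinuity can fail.

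Walkup and Wets [19] gave sufficient conditions for continuity when $W$ is a matrix, and they used continuity as a hypothesis in stochastic programming with random recourse [20]. Luc and Wets [11] extended the sufficient conditions to arbitrary sets by means of horizon and core limits. Conditions in the same spirit are known for singular semidefinite programs [18]. These results do not say how often the hypothesis holds. Genericity theorems are available when the whole matrix varies [3] or when the data are semialgebraic [7]. They do not cover a general set $W$ with some coefficients held fixed. Such a family may consist entirely of ill-posed systems, because of an implicit equation, for instance.

We show that independence of the parameters is enough. Suppose they are independent with densities bounded by $\phi$, and measure distances in $\mathbb R^d$ in the maximum norm.

- For every convex set $D$, the probability of lying within $\delta$ of the boundary of $\{\xi\mid \operatorname{pos}W(\xi)\cap D\ne\emptyset\}$ is at most $5d\phi\delta$ (Theorem 3.2). This is optimal up to replacing $5$ by $4$.
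- The probability of lying within $\delta$ of a discontinuity of $\operatorname{pos}W$ is at most $10rd\phi\delta$, where $r\le d$ is the number of distinct lines spanned by the $u_k$ (Theorem 4.3).

Both theorems have versions for arbitrary independent parameters, including discrete ones. The second rests on an exact formula for the outer limit (Theorem 4.1). Both fail if two parameters are allowed to coincide (Example 4.5).

The first bound concerns the distance to ill-posedness of Renegar [14], in the structured form studied by Peña [13] and Lewis [10]. The closest probabilistic result is due to Dunagan, Spielman, and Teng [8]. They treat linear programs in which all coefficients receive Gaussian noise, and they note that their analysis of equality-constrained forms depends critically on the Gaussian law. Bürgisser and Amelunxen [5] allow other laws for the rows of a system of linear inequalities. Prescribed zero patterns were treated by Cheung and Cucker [6] for linear equations with Gaussian noise, and by Beier and Vöcking [2] for binary programs. We know of no earlier bound that allows an arbitrary convex set together with an arbitrary pattern of exact coefficients.

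## 2. Slope sets.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm on the parameter space $\mathbb R^d$, and $[d]=\{1,\dots,d\}$. Distances between parameters are measured with $\|\cdot\|$.

A point $y\in(\mathbb R^2)^d$ has components $y_k=(v_k,z_k)$. The *slope set* of a convex set $C\subset(\mathbb R^2)^d$ is

$$
F(C)=\{\xi\in\mathbb R^d\mid \exists\, y\in C \text{ with } z_k=\xi_kv_k\ \ \forall k\in[d]\}.
$$

The set $C$ need not be closed or bounded. Consider any system in which $\xi_k$ occurs only through its product with one affine function $v_k$ of the unknowns, and which becomes convex once each product is replaced by a new unknown $z_k$. The parameters for which this system is solvable form a slope set: project onto $(v,z)$.

For the family (1.1), put $K=\operatorname{pos}\{(w(\theta),b(\theta))\mid\theta\in\Theta\}\subset\mathbb R^m\times\mathbb R^d$. Then

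$$
\operatorname{pos}W(\xi)=\Big\{a+\sum_k\xi_kv_ku_k\ \Big|\ (a,v)\in K\Big\}. \tag{2.1}
$$

**PROPOSITION 2.1 (two constructions).**

(a) *If $D\subset\mathbb R^m$ is convex, then $\{\xi\mid\operatorname{pos}W(\xi)\cap D\neq\emptyset\}$ is a slope set.*

(b) *If $C$ is compact and convex, then $F(C)$ is closed and its complement is a slope set.*

*Proof.* For (a), take $C=\{(v,z)\mid\exists\, a:\ (a,v)\in K,\ a+\sum_kz_ku_k\in D\}$.

In (b), closedness follows from compactness. Moreover, $\xi\notin F(C)$ exactly when the compact convex set $\{(z_k-\xi_kv_k)_k\mid y\in C\}$ misses the origin. By separation, this means that some $\pi\in\mathbb R^d$ satisfies $\sum_k\pi_k(z_k-\xi_kv_k)>0$ on $C$. Hence the complement of $F(C)$ is the slope set of the convex set

$$
\{(\pi,\zeta)\mid \langle\pi,z\rangle>\langle\zeta,v\rangle\ \ \forall (v,z)\in C\}. \qquad ∎
$$

Throughout, $P=P_1\times\dots\times P_d$ is a product of probability measures on $\mathbb R$, completed when necessary. The next result reduces the study of slope sets to polytopes. Its orthant argument is familiar from interval linear programming [16] and from $\ell_1$-convexity [9, Proposition 3.4].

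**PROPOSITION 2.2 (approximation by polytopes).** *Let $F=F(C)$, and let all the $P_k$ be nonatomic. There are polytopes $C^1\subset C^2\subset\dots\subset C$ whose slope sets $F^\nu$ have a union that is dense in $F$ and satisfy*

$$
P\Big(\operatorname{cl}F\setminus\bigcup_\nu\operatorname{int}F^\nu\Big)=0 .
$$

*In particular, $P(\operatorname{bdry}F)=0$, the set $F$ is $P$-measurable, and $P(F^\nu)\uparrow P(F)$.*

*Proof.* For $s\in\{-1,0,1\}^d$, let $F_s$ consist of the $\xi\in F$ that have a witness $y\in C$ with $\operatorname{sign}v=s$. Choose a countable dense subset of each $F_s$, and one such witness for each chosen point. Enumerate the witnesses, and let $C^\nu$ be the convex hull of the first $\nu$ of them. The density assertion holds by construction.

For $\sigma\in\{-1,1\}^d$, let $O_\sigma$ be the open orthant with signs $\sigma$. Suppose that $\xi+O_\sigma$ meets $F_s$ for every $\sigma$. Then each of these orthants contains a chosen point $\xi^\sigma$, with witness $y^\sigma$. For all $\xi'$ near $\xi$ and all $k$ with $s_k\ne0$, the number

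$$
s_k(z_k^\sigma-\xi'_kv_k^\sigma)=|v_k^\sigma|(\xi_k^\sigma-\xi'_k)
$$

has sign $\sigma_k$. A finite set that meets every open orthant has the origin in its convex hull, since no linear function is positive on all of it. So some convex combination $y$ of the $y^\sigma$ satisfies $z_k=\xi_k'v_k$ whenever $s_k\neq0$. When $s_k=0$, the same equation holds because $y_k=0$. Hence $\xi\in\operatorname{int}F^\nu$ for large $\nu$.

Every other point of $\operatorname{cl}F$ lies in one of the finitely many closed sets

$$
N_{s,\sigma}=\{\xi\in\operatorname{cl}F_s\mid(\xi+O_\sigma)\cap F_s=\emptyset\}.
$$

No two points of $N_{s,\sigma}$ differ by a vector in $O_\sigma$. The quantile functions of the $P_k$ are strictly increasing, and together they carry Lebesgue measure on $(0,1)^d$ to $P$. The preimage of $N_{s,\sigma}$ is therefore a Borel set that meets each line of direction $\sigma$ at most once. By Fubini's theorem, $P(N_{s,\sigma})=0$. ∎

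## 3. The tube inequality.

For $\delta\ge0$, define

$$
\kappa_k(\delta)=\sup_{a\in\mathbb R}P_k([a,a+\delta]),\qquad \kappa(\delta)=\sum_{k=1}^d\kappa_k(\delta),\qquad \eta(\delta)=\prod_{k=1}^d\big(1+2\kappa_k(\delta)\big)-1 .
$$

The $\kappa_k$ are Lévy concentration functions and are right-continuous. If all the $P_k$ have densities bounded by $\phi$, then $\kappa(\delta)\le d\phi\delta$.

We want to bound the measure of a neighborhood of a slope set. If each $v_k$ has constant sign on $C$, one can enlarge the set one coordinate at a time, because its sections by coordinate lines remain intervals. In general there are exponentially many sign patterns, and a union bound over them is too weak. We first replace the interval around $\xi_k$ by an arc of the projective line $\mathbb R\cup\{\infty\}$ whose endpoints have the same law as $\xi_k$.

**LEMMA 3.1 (random arcs).** *Let $P_k$ be nonatomic, $\delta>0$, and $\kappa_k=\kappa_k(\delta)<1/2$. To $P_k$-almost every $\xi_k$ one can assign, measurably, a closed set $I_k\subset\mathbb R\cup\{\infty\}$ and real points $p_k^-,p_k^+\in I_k$ such that*

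(a) *$I_k\supset[\xi_k-\delta,\xi_k+\delta]$;*

(b) *$I_k$ contains a right neighborhood of $p_k^-$, a left neighborhood of $p_k^+$, and a neighborhood of each of its other points;*

(c) *each of $p_k^-$ and $p_k^+$ has law $P_k$;*

(d) *each fixed point of $\mathbb R\cup\{\infty\}$ belongs to $I_k$ with probability $2\kappa_k$.*

*Proof.* The distribution function of $P_k$ induces a continuous map $G:\mathbb R\cup\{\infty\}\to\mathbb R/\mathbb Z$, and $\omega=G(\xi_k)$ is uniformly distributed. Put $I_k=G^{-1}([\omega-\kappa_k,\omega+\kappa_k])$. This gives (a) and (d).

All but countably many values of $G$ are attained at exactly one point, and that point is real. So $p_k^\pm=G^{-1}(\omega\pm\kappa_k)$ are almost surely well defined. They are quantiles of uniform variables, which gives (c). Continuity and monotonicity of $G$, together with $\kappa_k>0$, give (b). ∎

**THEOREM 3.2 (the tube inequality).** *Let $F\subset\mathbb R^d$ be a slope set, $P$ a product probability measure, and $\delta\geq0$.*

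(a) *If all the $P_k$ are nonatomic, then*

$$
P\{\operatorname{dist}(\xi,F)\le\delta\}\le P(F)+\eta(\delta),
$$

*and the same inequality holds with $F$ replaced by its complement.*

(b) *For arbitrary $P_k$,*

$$
P\{\operatorname{dist}(\xi,\operatorname{bdry}F)\le\delta\}\le\min\{2\eta(\delta),\,5\kappa(\delta)\}.
$$

*Proof.* We begin with the first inequality of (a), for $F=F(C)$ with $C$ a polytope and $\delta>0$. We may assume that every $\kappa_k=\kappa_k(\delta)$ is below $1/2$, since otherwise $\eta(\delta)\ge1$.

For $J\subset[d]$, let $P^J$ be the product of the $P_k$ with $k\notin J$. For $p\in\mathbb R^{[d]\setminus J}$, put

$$
C(J,p)=\{y\in C\mid z_k=p_kv_k\ \ \forall k\notin J\}.
$$

When this set is nonempty, let $y(J,p)$ be its unique point of least Euclidean norm.

A *label* is a vector $\tau\in\{*,0,+1,-1\}^d$, and its *free set* is $J=\{k\mid\tau_k=*\}$. For a label $\tau$, a point $p\in\mathbb R^{[d]\setminus J}$, and a sign vector $s$, define the polytope

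$$
C_\tau(p,s)=\{y\in C\mid y_k=0\text{ if }\tau_k=0,\quad \tau_ks_k(z_k-p_kv_k)\le0\text{ if }\tau_k=\pm1\}.
$$

Let $G_\tau$ be the set of $p$ for which $C(J,p)\ne\emptyset$ and $y=y(J,p)$ has these two properties:

(i) for every $k\in[d]$, $y_k=0$ if and only if $\tau_k=0$;

(ii) $y$ is the point of least norm in $C_\tau(p,\operatorname{sign}v)$.

Note that (i) forces $v_k\ne0$ when $\tau_k=\pm1$. The sets $G_\tau$ and the maps $y(J,\cdot)$ are semialgebraic, and hence Borel.

Now take the arcs of Lemma 3.1. For $k\notin J$, put $p_k^\tau=p_k^-$ if $\tau_k=-1$, and $p^\tau_k=p_k^+$ otherwise. The *slope* of $y_k\neq0$ is $z_k/v_k\in\mathbb R\cup\{\infty\}$. Let $H_\tau$ be the event that $p^\tau\in G_\tau$ and that, for every $k\in J$, the $k$th component of $y(J,p^\tau)$ has its slope in $I_k$.

CLAIM 1. *Almost surely, $\operatorname{dist}(\xi,F)\le\delta$ implies that some $H_\tau$ occurs.*

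Let $D_k\subset\mathbb R^2$ be the closed double cone consisting of $0$ and the vectors with slope in $I_k$. Since $F$ is closed, Lemma 3.1(a) shows that the compact set $Y=C\cap\prod_kD_k$ is nonempty. Let $y$ be a point of least norm in $Y$. Put $\tau_k=0$ if $y_k=0$. Put $\tau_k=\pm1$ if $y_k\ne0$ has slope $p_k^\pm$. Put $\tau_k=*$ in the remaining cases.

The point $y$ belongs to both $C(J,p^\tau)$ and $C_\tau(p^\tau,\operatorname{sign}v)$. We check that all points $y'$ of these two sets that are close enough to $y$ lie in $Y$.

- If $\tau_k=*$, then $y_k$ is interior to $D_k$.
- If $\tau_k=0$, then $y'_k$ lies on the line of slope $p_k^+$, which is contained in $D_k$.
- If $\tau_k=+1$, then $v'_k$ has the sign of $v_k$, so the slope of $y_k'$ is at most $p_k^+$ and close to it. Lemma 3.1(b) applies. The case $\tau_k=-1$ is symmetric.

Thus $y$ minimizes the norm locally on each of the two convex sets, and therefore globally. This proves the claim.

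CLAIM 2. $P(H_\tau)=P^J(G_\tau)\prod_{k\in J}2\kappa_k$.

By independence and Lemma 3.1(c), the vector $p^\tau$ has law $P^J$ and is independent of the arcs $I_k$, $k\in J$. Given $p^\tau\in G_\tau$, the point $y(J,p^\tau)$ is fixed, and its components in $J$ are nonzero. The claim follows from Lemma 3.1(d).

CLAIM 3. *If $\tau\neq\tau'$ have the same free set $J$, then $P^J(G_\tau\cap G_{\tau'})=0$.*

Suppose the intersection is nonempty. By (i), the two labels have the same zeros. After exchanging them if necessary, there is an index $k$ with $\tau_k=+1$ and $\tau_k'=-1$.

Let $p,p'\in G_\tau\cap G_{\tau'}$ differ only in coordinate $k$, with $p_k<p_k'$. Put $y=y(J,p)$ and $y'=y(J,p')$. These points are distinct, since their $k$th slopes differ. Assume that $\operatorname{sign}v=\operatorname{sign}v'=s$. Then

$$
s_k(z_k-p_k'v_k)=|v_k|(p_k-p_k')<0,\qquad -s_k(z_k'-p_kv_k')=-|v_k'|(p_k'-p_k)<0 .
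$$

In every other coordinate $j\notin J$, both points satisfy $z_j=p_jv_j$, and both vanish if $\tau_j=0$. Hence $y\in C_\tau(p',s)$ and $y'\in C_{\tau'}(p,s)$. Property (ii) for $p'\in G_\tau$ gives $|y'|<|y|$. Property (ii) for $p\in G_{\tau'}$ gives $|y|<|y'|$. This is impossible.

So each line parallel to the $k$th axis contains at most one point of $G_\tau\cap G_{\tau'}$ for each sign vector, and hence finitely many in all. Since $P_k$ is nonatomic, Fubini's theorem proves the claim.

Every $G_\tau$ with free set $J$ is contained in $\{p\mid C(J,p)\ne\emptyset\}$. The three claims therefore give

$$
P\{\operatorname{dist}(\xi,F)\le\delta\}\le\sum_{J\subset[d]}P^J\{p\mid C(J,p)\ne\emptyset\}\prod_{k\in J}2\kappa_k . \tag{3.1}
$$

The term with $J=\emptyset$ is $P(F)$. The remaining terms add up to at most $\eta(\delta)$. This settles the case of a polytope.

*General convex sets.* Take the sets $F^\nu$ of Proposition 2.2 and let $\delta'>\delta$. The event $\{\operatorname{dist}(\xi,F)<\delta'\}$ is the increasing union of the events $\{\operatorname{dist}(\xi,F^\nu)<\delta'\}$. Its probability is thus at most $P(F)+\eta(\delta')$. Letting $\delta'\downarrow\delta$ proves the first inequality of (a).

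The complement $F^c$ is contained in the complement of $F^\nu$, which is a slope set by Proposition 2.1(b). The inequality just proved gives

$$
P\{\operatorname{dist}(\xi,F^c)\le\delta\}\le1-P(F^\nu)+\eta(\delta).
$$

Letting $\nu\to\infty$ completes (a).

*Part* (b). The two events in (a) cover $\mathbb R^d$, and both contain $\{\operatorname{dist}(\xi,\operatorname{bdry}F)\le\delta\}$. Adding the two inequalities yields the bound $2\eta(\delta)$ in the nonatomic case.

For general $P_k$, add to each $\xi_k$ an independent variable that is uniform on $[-\epsilon,\epsilon]$. The new marginals are nonatomic, their concentration functions are no larger, and the distance to $\operatorname{bdry}F$ grows by at most $\epsilon$. We obtain the bound $2\eta(\delta+\epsilon)$, and we let $\epsilon\downarrow0$.

Finally, write $\kappa=\kappa(\delta)$. If $\kappa\le1/5$, then $2\eta(\delta)\le2(e^{2\kappa}-1)\le5\kappa$. If $\kappa>1/5$, the bound $5\kappa$ is trivial. ∎

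**Remark 3.3.** The double cones $D_k$ are a form of the Oettli–Prager description of interval systems [12]. The right-hand side of (3.1) has the shape of Leinster's Steiner formula for $\ell_1$-convex sets [9], although a slope set need not even be connected. Representing a cell by its point of least norm is a classical device; see [1] for a recent use in random linear programming. The point specific to our setting is Claim 3, which shows that the exponentially many labels with a given free set carry total mass at most one.

**Example 3.4 (sharpness).** The bound $2\eta(\delta)$ is exact to first order as $\delta\downarrow0$. In particular, the constant $5$ cannot be replaced by a number below $4$.

*Detail.* Let $P$ be uniform on $[0,1]^d$ and let $0<\delta<1/4$. The cube $F=[\delta,1-\delta]^d$ is the slope set of $\{v=(1,\dots,1),\ z\in F\}$. Here $\kappa(\delta)=d\delta$, and the probability in (b) is $1-(1-4\delta)^d=4d\delta+O(\delta^2)$.

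## 4. The continuity of pos $W$.

We first compute the outer limit at $\xi=0$. Any other point is handled by changing $w$. For $J\subset[d]$, let $L_J=\operatorname{span}\{u_k\mid k\in J\}$ and

$$
\Phi(J)=\big\{k\in[d]\ \big|\ \sup\{|v_k|\mid(a,v)\in K,\ \operatorname{dist}(a,L_J)\le1\}=\infty\big\}.
$$

The map $\Phi$ preserves inclusions. Hence the sequence $\emptyset,\Phi(\emptyset),\Phi(\Phi(\emptyset)),\dots$ increases to a set $J^*$ with $\Phi(J^*)=J^*$. The iteration resembles facial reduction [4], with the steps restricted to the directions $u_k$.

**THEOREM 4.1 (the outer limit of positive hulls).** *For every family* (1.1),

$$
\limsup_{\xi\to0}\operatorname{pos}W(\xi)=\operatorname{cl}\big(\operatorname{pos}W(0)+L_{J^*}\big).
$$

*Consequently, $\operatorname{pos}W$ is continuous at $0$ if and only if $\pm u_k\in\operatorname{cl}\operatorname{pos}W(0)$ for all $k\in J^*$.*

*Proof.* Write $L=L_{J^*}$. Since $K$ is a cone and $\Phi(J^*)=J^*$, there is $M>0$ such that

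$$
\sum_{k\notin J^*}|v_k|\,|u_k|\le M\operatorname{dist}(a,L)\qquad\forall(a,v)\in K .
$$

Let $t=a+\sum_k\xi_kv_ku_k$ with $(a,v)\in K$, and put $e=\sum_{k\notin J^*}\xi_kv_ku_k$. Then $t-e\in a+L$, so

$$
|e|\le M\|\xi\|\operatorname{dist}(a,L)\le M\|\xi\|(|t|+|e|).
$$

For $\|\xi\|\le1/(2M)$, the distance from $t$ to $\operatorname{pos}W(0)+L$ is therefore at most $2M\|\xi\|\,|t|$. This proves the inclusion $\subset$.

For the converse, number the elements of $J^*$ as $1,\dots,\ell$ in their order of appearance. Then $i\in\Phi(\{1,\dots,i-1\})$ for each $i\le\ell$.

CLAIM. *For $0\le i\le\ell$ and all $\epsilon,R>0$, there are $(a,v)\in K$ and $z_1,\dots,z_i\in\mathbb R$ such that*

$$
\Big|a+\sum_{k\le i}z_ku_k\Big|\le\epsilon\qquad\text{and}\qquad |z_k|+R\le\epsilon|v_k|\quad\forall k\le i .
$$

For $i=0$, take $(a,v)=0$. Let $i\ge1$. By the definition of $\Phi$ and by scaling, there are $(a',v')\in K$ and numbers $z'_k$, $k<i$, with

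$$
\Big|a'+\sum_{k<i}z'_ku_k\Big|\le\epsilon/2,\qquad \epsilon|v_i'|\ge3R .
$$

Apply the claim for $i-1$ with $\epsilon/4$ and $R'=R+\sum_{k<i}(|z_k'|+\epsilon|v_k'|)$ to obtain $(a'',v'',z'')$. For $\lambda\in\{1,2\}$, consider

$$
(a,v,z)=(a',v',z')+\lambda(a'',v'',z''),\qquad z_i=0 .
$$

The first inequality of the claim holds for both values of $\lambda$. For $k<i$,

$$
|z_k|+R\le|z_k'|+R+\lambda(\epsilon|v_k''|-R')\le\lambda\epsilon|v_k''|-\epsilon|v_k'|\le\epsilon|v_k| .
$$

Since $v_i'=2(v_i'+v_i'')-(v_i'+2v_i'')$, one of the two values of $\lambda$ gives $|v_i|\ge|v_i'|/3\ge R/\epsilon$. This proves the claim.

Now let $t=a^0+\sum_{k\le\ell}z_k^0u_k$ with $(a^0,v^0)\in K$, and let $\epsilon>0$. Apply the claim with $i=\ell$ and $R=1+\sum_{k\le\ell}(|z_k^0|+\epsilon|v_k^0|)$. Then $|z_k+z_k^0|<\epsilon|v_k+v_k^0|$ for $k\le\ell$. Put

$$
\xi_k=\frac{z_k+z_k^0}{v_k+v_k^0}\quad(k\le\ell),\qquad \xi_k=0\quad(k>\ell).
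$$

We have $\|\xi\|\le\epsilon$. By (2.1), applied to $(a+a^0,v+v^0)\in K$, the cone $\operatorname{pos}W(\xi)$ contains $t+a+\sum_{k\le\ell}z_ku_k$. This point is within $\epsilon$ of $t$. Since outer limits are closed, the inclusion $\supset$ follows. ∎

**Remark 4.2.** The three obstructions isolated in [11] are all detected by $\Phi$. Take $d=1$ and $\xi\to0$. A new horizon direction appears in $\{1+\xi\theta\mid\theta\ge0\}$. A new core direction appears in $\{\theta^2+\xi\theta\mid0<\theta\le1\}$. The lineality space breaks up in $\{(-1,\xi),(1,0)\}$. In each case $J^*=\{1\}$, and the outer limit is the whole space.

For us, the main consequence of Theorem 4.1 is that every discontinuity is detected by one of finitely many vectors, and these vectors do not depend on the base point.

**THEOREM 4.3 (almost sure continuity of positive hulls).** *Let $Z\subset\mathbb R^d$ be the set of discontinuities of $\operatorname{pos}W$ for a family* (1.1), *and let $r$ be the number of distinct lines spanned by the nonzero $u_k$. For every product probability measure $P$ and every $\delta\ge0$,*

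$$
P\{\operatorname{dist}(\xi,Z)\le\delta\}\le10\,r\,\kappa(\delta).
$$

*In particular, if all the $P_k$ are nonatomic, then $\operatorname{pos}W$ is continuous on a neighborhood of $P$-almost every $\xi$.*

*Proof.* Let $U$ consist of the $2r$ unit vectors on these lines. For $u\in U$ and $n\in\mathbb N$, the set

$$
F_{u,n}=\{\xi\mid\operatorname{dist}(u,\operatorname{pos}W(\xi))<1/n\}
$$

is a slope set by Proposition 2.1(a).

Let $\bar\xi\in Z$. By Theorem 4.1, some $u\in U$ belongs to the outer limit at $\bar\xi$ but not to $\operatorname{cl}\operatorname{pos}W(\bar\xi)$. Then $\bar\xi\in\operatorname{cl}F_{u,n}$ for all $n$, while $\bar\xi\notin F_{u,n}$ for large $n$. Thus $\bar\xi\in\operatorname{bdry}F_{u,n}$ for all large $n$. For $\delta'>\delta$, it follows that

$$
\{\operatorname{dist}(\xi,Z)\le\delta\}\subset\bigcup_{u\in U}\ \bigcup_{N}\ \bigcap_{n\ge N}\{\operatorname{dist}(\xi,\operatorname{bdry}F_{u,n})\le\delta'\}.
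$$

The intersections increase with $N$, and each has probability at most $5\kappa(\delta')$ by Theorem 3.2(b). Sum over $U$ and let $\delta'\downarrow\delta$.

In the nonatomic case $\kappa(0)=0$, so $P(\operatorname{cl}Z)=0$. ∎

When selected entries of a matrix with $m$ rows vary, $r\le\min\{m,d\}$. We do not know whether the factor $r$ can be removed. The next two examples show that the factor $\kappa(\delta)$ and the independence assumption are both needed.

**Example 4.4 (the order of the bound).** For $r=1$, Theorem 4.3 is optimal up to a constant factor.

*Detail.* Let $W(\xi)=\{\xi_1,\dots,\xi_d\}\subset\mathbb R$, with the $\xi_k$ uniform on $[-\delta,1-\delta]$ and $0<\delta<1/2$. The set $Z$ contains the boundary of $\mathbb R^d_+$. A point is within $\delta$ of this boundary as soon as one coordinate is at most $\delta$. This has probability $1-(1-2\delta)^d=2d\delta+O(\delta^2)$.

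**Example 4.5 (necessity of independence).** For each $\epsilon>0$ there is a family (1.1) with $m=d=2$ such that, when $\xi_1=\xi_2$ is uniform on $[0,1]$, the mapping $\operatorname{pos}W$ is discontinuous at $\xi$ with probability at least $1-\epsilon$.

*Detail.* Let $E\subset[0,1]$ be closed and nowhere dense, with Lebesgue measure at least $1-\epsilon$. Choose a smooth function $h\ge0$ on $\mathbb R$ with zero set $E$ and $|h''|\le2$. Then $g(\theta)=\theta^2+h(\theta)$ is convex. Put

$$
W(\xi)=\{\pm(-\xi_1,1),\,(1,0)\}\cup\{(\theta g'(\theta)-g(\theta),\ \xi_2-g'(\theta))\mid\theta\in\mathbb R\}.
$$

The first three vectors generate the half-plane $\{t\mid t_1+\xi_1t_2\ge0\}$. On the remaining vectors, the minimum of $t_1+\xi_1t_2$ is $\xi_1\xi_2-g(\xi_1)$. Hence $\operatorname{pos}W(s,s)$ is a half-plane for $s\in E$, and is $\mathbb R^2$ otherwise. Every $(s,s)$ with $s\in E$ is a discontinuity, even along the diagonal. It also lies on the boundary of the slope set $\{\xi\mid(-1,0)\in\operatorname{pos}W(\xi)\}$.

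Viewed as a family in the single parameter $s$, the example shows as well that rank one cannot be relaxed to rank two.

## 5. Application: Semi-infinite programs.

Take $m=n+1$ in (1.1), write the element of $W(\xi)$ with index $\theta$ as $(a_\theta(\xi),\beta_\theta(\xi))$, and consider

$$
\min\ \langle c,x\rangle\quad\text{so that}\quad\langle a_\theta(\xi),x\rangle+\beta_\theta(\xi)\le0,\quad\theta\in\Theta .
$$

Let $S(\xi)$ be the feasible set and $\operatorname{val}(\xi)\in[-\infty,\infty]$ the optimal value. We assume no topology on $\Theta$, no Slater condition, and no boundedness. Let $B(\xi,\delta)$ be the open cube of radius $\delta>0$ about $\xi$.

**PROPOSITION 5.1 (stability without the Slater condition).** *Let $P$ be a product probability measure.*

(a) *The cube $B(\xi,\delta)$ contains both consistent and inconsistent programs with probability at most $5\kappa(\delta)$.*

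(b) *If $f$ is the optimal value truncated to a bounded interval $[\alpha_0,\alpha_1]$, then*

$$
\int\Big(\sup_{B(\xi,\delta)}f-\inf_{B(\xi,\delta)}f\Big)\,P(d\xi)\le5\kappa(\delta)(\alpha_1-\alpha_0).
$$

(c) *Outside a set of $\xi$ of probability at most $10r\kappa(\delta)$, the mapping $S$ is continuous at every point of $B(\xi,\delta)$.*

*Proof.* For $\alpha\in(-\infty,\infty]$, the set $\{\operatorname{val}<\alpha\}$ is the slope set of

$$
\big\{(v,z)\ \big|\ \exists\,x:\ \langle c,x\rangle<\alpha,\ \ v_k=\langle u_k,(x,1)\rangle\ \forall k,\ \ \langle w(\theta),(x,1)\rangle+\langle b(\theta),z\rangle\le0\ \forall\theta\big\}.
$$

A cube that meets both this set and its complement meets its boundary. By Theorem 3.2(b), this has probability at most $5\kappa(\delta)$. Taking $\alpha=\infty$ gives (a). Integrating over $\alpha\in(\alpha_0,\alpha_1)$ gives (b); the supremum and infimum over open cubes are semicontinuous in $\xi$, and hence measurable.

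For (c), observe that $x\in S(\xi)$ exactly when $(x,1)$ lies in the polar cone of $\operatorname{pos}W(\xi)$. Outer semicontinuity of $S$ is automatic. Let $\xi^\nu\to\bar\xi\notin Z$ and $x\in S(\bar\xi)$. Polarity preserves convergence of closed convex cones [15, Corollary 11.35]. So there are $(x^\nu,\lambda_\nu)\to(x,1)$ in the polars of $\operatorname{pos}W(\xi^\nu)$. For large $\nu$ we have $x^\nu/\lambda_\nu\in S(\xi^\nu)$, and these points converge to $x$. Now apply Theorem 4.3. ∎

The same reasoning covers conic and other convex systems.

**COROLLARY 5.2 (structured distance to ill-posedness).** *Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be convex, and consider the system*

$$
Ax-h\in Y,\qquad x\in X .
$$

*Suppose that $d$ entries of $(A,h)$ are independent with densities bounded by $\phi$, and that the others are constant. Let $\rho$ be the infimum of the maximum norms of changes in these $d$ entries that alter solvability. Then*

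$$
\operatorname{Prob}\{\rho\le\delta\}\le5d\phi\delta,\qquad E\log^+(1/\rho)\le1+\log^+(5d\phi).
$$

*Proof.* Each random entry multiplies one coordinate of $x$ or a constant. The solvable instances thus form a slope set $F$, and $\rho=\operatorname{dist}(\xi,\operatorname{bdry}F)$. Apply Theorem 3.2(b), and integrate the tail. ∎

Relative noise is handled by a change of scale. Suppose each of the $d$ nonzero entries of given data is multiplied by $1+\xi_k$, with the $\xi_k$ independent $N(0,\sigma^2)$, and measure changes relative to the original entries. Then $\operatorname{Prob}\{\rho\le\delta\}\le2d\delta/\sigma$, whatever the sizes of those entries. These statements concern changes in the random entries only. The unstructured distance to ill-posedness can still be zero.

## 6. Application: Stochastic programs.

We take the generalized linear recourse model of [11] and let its columns be random. Let $\hat W(\xi)\subset\mathbb R\times\mathbb R^m$ be a family of the form (1.1), whose first coordinate is a cost. For measurability, assume that $\{(w(\theta),b(\theta))\mid\theta\in\Theta\}$ is $\sigma$-compact. Some coordinates of $\xi$ act on $\hat W$. Each of the others is a single entry of a vector $h(\xi)$ or a matrix $T(\xi)$, whose remaining entries are constant. The recourse cost is

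$$
Q(\xi,x)=\inf\{q\mid(q,\ h(\xi)-T(\xi)x)\in\operatorname{pos}\hat W(\xi)\}\in[-\infty,\infty].
$$

This model includes the convex recourse problem

$$
\inf\{g(y)+\langle q,y\rangle\mid Wy=h-Tx\},
$$

with $g$ proper, closed, and convex, and with any selection of random entries in $(q,W,T,h)$. To see this, use the columns $(\gamma+\langle q,y\rangle,Wy,1)$ for $(y,\gamma)\in\operatorname{epi}g$, and append $1$ to the right-hand side.

Quantitative stability results for random recourse, such as [17], assume relatively complete recourse, dual feasibility, and Lipschitz dependence of the dual feasible set. For a product measure $P$, the law of the recourse cost is stable without these assumptions. The approximating measure can be discrete and can have dependent coordinates.

**PROPOSITION 6.1 (stability of the recourse cost).** *Let $P$ be a product probability measure. Let $P'$ be any Borel probability measure such that, for some $\delta,\epsilon>0$,*

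$$
P'(A)\le P\{\operatorname{dist}(\xi,A)\le\delta\}+\epsilon\qquad\text{for all Borel sets }A .
$$

*Put $\Delta=\epsilon+5\kappa(\delta)$.*

(a) *For every $x$ and every $\alpha\in(-\infty,\infty]$,*

$$
|P\{Q(\cdot,x)<\alpha\}-P'\{Q(\cdot,x)<\alpha\}|\le\Delta .
$$

(b) *If $|Q(\cdot,x)|^p$ has integral at most $M<\infty$ under both measures, for some $p>1$, then*

$$
\Big|\int Q(\xi,x)\,P(d\xi)-\int Q(\xi,x)\,P'(d\xi)\Big|\le\frac{2p}{p-1}\,M^{1/p}\Delta^{1-1/p}.
$$

*Proof.* Fix $x$. By (2.1), $F=\{Q(\cdot,x)<\alpha\}$ is a slope set, since each parameter multiplies either a coordinate $v_k$ or a constant. It is also $\sigma$-compact, and hence Borel. For $A=F$ and for $A=F^c$, Theorem 3.2(b) gives

$$
P'(A)\le P(A)+P\{\operatorname{dist}(\xi,\operatorname{bdry}F)\le\delta\}+\epsilon\le P(A)+\Delta .
$$

This proves (a).

For (b), integrate the difference of the two distribution functions. Use (a) on $[-R,R]$ and Markov's inequality outside this interval. The result is at most $2R\Delta+2MR^{1-p}/(p-1)$. Take $R=(M/\Delta)^{1/p}$; the case $M=0$ is trivial. ∎

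Suppose the marginals of $P$ have densities bounded by $\phi$. With $\alpha=\infty$, part (a) then shows that the probability of second-stage feasibility changes by at most $1+5d\phi$ times the Prokhorov distance from $P$, uniformly in $x$. If the moment bound in (b) holds for all $x$ in the first-stage feasible set, the estimate in (b) also bounds the change in the optimal value, whenever that value is finite.

We end with the induced constraints. Let $W(\xi)$ be $\hat W(\xi)$ with the cost coordinate removed. For a Borel probability measure $P'$, put

$$
K_2(P')=\{x\mid h(\xi)-T(\xi)x\in\operatorname{cl}\operatorname{pos}W(\xi)\ \text{ for }P'\text{-almost every }\xi\}.
$$

The closure is superfluous when $\Theta$ is finite. Lemmas 6.1 and 6.2 of [11] obtain outer semicontinuity of induced constraints under hypotheses on the positive hulls. In the present random model, Theorem 4.3 supplies what is needed.

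**PROPOSITION 6.2 (the induced constraints).** *Let $P$ be a product of nonatomic probability measures, and let Borel probability measures $P^\nu$ converge weakly to $P$. Then*

$$
\limsup_\nu K_2(P^\nu)\subset K_2(P).
$$

*If $K_2(P)\neq\emptyset$, the horizon outer limit of the sets $K_2(P^\nu)$ is also contained in the horizon cone $K_2(P)^\infty$.*

*Proof.* Along a subsequence, let $x^\nu\in K_2(P^\nu)$, $\lambda_\nu>0$, and $\lambda_\nu(x^\nu,1)\to(x,\lambda)$. Fix $\xi\in\operatorname{supp}P$ at which $\operatorname{pos}W$ is continuous. By Theorem 4.3, $P$-almost every $\xi$ has this property.

Each open neighborhood of $\xi$ has positive $P^\nu$-measure for large $\nu$. So there are $\xi^\nu\to\xi$ with

$$
h(\xi^\nu)-T(\xi^\nu)x^\nu\in\operatorname{cl}\operatorname{pos}W(\xi^\nu).
$$

Multiplying by $\lambda_\nu$ and passing to the limit gives $\lambda h(\xi)-T(\xi)x\in\operatorname{cl}\operatorname{pos}W(\xi)$.

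With $\lambda_\nu\equiv1$, this says that $x\in K_2(P)$. With $\lambda_\nu\downarrow0$, it shows that $K_2(P)+\mathbb R_+x\subset K_2(P)$, and therefore that $x\in K_2(P)^\infty$. ∎

## REFERENCES

[1] P. Abdalla, R. Vershynin, and G. Zou, *Feasibility correction in linear programs*, preprint, arXiv:2609.36192, 2026.

[2] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[3] J. M. Borwein and W. B. Moors, *Stability of closedness of convex cones under linear mappings*, J. Convex Anal., 16 (2009), pp. 699–705.

[4] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83 (1981), pp. 495–530.

[5] P. Bürgisser and D. Amelunxen, *Robust smoothed analysis of a condition number for linear programming*, Math. Program., 131 (2012), pp. 221–251.

[6] D. Cheung and F. Cucker, *Smoothed analysis of componentwise condition numbers for sparse matrices*, IMA J. Numer. Anal., 35 (2015), pp. 74–88.

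[7] A. Daniilidis and C. H. J. Pang, *Continuity and differentiability of set-valued maps revisited in the light of tame geometry*, J. London Math. Soc., 83 (2011), pp. 637–658.

[8] J. Dunagan, D. A. Spielman, and S.-H. Teng, *Smoothed analysis of condition numbers and complexity implications for linear programming*, Math. Program., 126 (2011), pp. 315–350; earlier version, arXiv:cs/0302011.

[9] T. Leinster, *Integral geometry for the 1-norm*, Adv. in Appl. Math., 49 (2012), pp. 81–96.

[10] A. S. Lewis, *The structured distance to ill-posedness for conic systems*, Math. Oper. Res., 29 (2004), pp. 776–785.

[11] D. T. Luc and R. J.-B. Wets, *Outer semicontinuity of positive hull mappings with application to semi-infinite and stochastic programming*, SIAM J. Optim., 19 (2008), pp. 700–713.

[12] W. Oettli and W. Prager, *Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides*, Numer. Math., 6 (1964), pp. 405–409.

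[13] J. Peña, *On the block-structured distance to non-surjectivity of sublinear mappings*, Math. Program., 103 (2005), pp. 561–573.

[14] J. Renegar, *Some perturbation theory for linear programming*, Math. Program., 65 (1994), pp. 73–91.

[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[16] J. Rohn, *Strong solvability of interval linear programming problems*, Computing, 26 (1981), pp. 79–82.

[17] W. Römisch and R. J.-B. Wets, *Stability of ε-approximate solutions to convex stochastic programs*, SIAM J. Optim., 18 (2007), pp. 961–979.

[18] Y. Sekiguchi and H. Waki, *Perturbation analysis of singular semidefinite programs and its applications to control problems*, J. Optim. Theory Appl., 188 (2021), pp. 52–72.

[19] D. W. Walkup and R. J.-B. Wets, *Continuity of some convex-cone-valued mappings*, Proc. Amer. Math. Soc., 18 (1967), pp. 229–235.

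[20] D. W. Walkup and R. J.-B. Wets, *Stochastic programs with recourse*, SIAM J. Appl. Math., 15 (1967), pp. 1299–1314.
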